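# Among separable Banach spaces, solvability of a Bregman generalized variational inequality characterizes the subspaces of $\ell_p$-sums of finite-dimensional spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a separable infinite-dimensional real Banach space, and let $f$ be a continuous, Gâteaux differentiable, totally convex function on an open convex subset of $X$. We study the generalized variational inequality

$$u\in C,\qquad \langle \nabla f(u)-\nabla f(Tu),\,v-u\rangle\ge 0,\quad \forall v\in C,$$

which says that $u$ is the Bregman projection of $Tu$ onto $C$. For $f=\frac12\|\cdot\|^2$ on a Hilbert space this is the problem of Yu and Liang, who asked for an extension to Banach spaces. Suppose that, for one $f$ and one $k>0$, a solution exists for all closed convex sets $C$ in some ball and all $k$-Lipschitz mappings $T$ from $C$ into that ball. We prove that $X$ is then isomorphic to a subspace of an $\ell_p$-sum of finite-dimensional spaces, for some $1<p<\infty$. Conversely, every such space has an equivalent norm for which, with $f=\frac1p\|\cdot\|^p$, a solution exists for every bounded closed convex $C$ and every $T$ that is nonexpansive in the new norm. We also characterize the functions $f$ with the local solvability property above. On $L_q[0,1]$, $1<q<\infty$, $q\ne2$, there are none.

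**2020 AMS Subject Classification:** 47J20; 47H09; 47H10; 46B03; 46B06.

**Keywords:** Bregman projection, fixed point, nonexpansive mapping, variational inequality, $\ell_p$-sum

## 1. Introduction and Preliminaries

The convex feasibility problem asks for a point

$$x\in\bigcap_{m=1}^r C_m, \tag{1.1}$$

where $C_1,\dots,C_r$ are closed convex sets. Yu and Liang [1] treated it in a Hilbert space when each $C_m$ consists of the solutions of a generalized variational inequality. They closed by proposing that the theory be carried over to Banach spaces [1, Remark 2.5]. The usual method for such a transfer replaces the metric projection by a Bregman projection, of which Alber's generalized projection is the best-known instance; see [2-6]. We determine the separable spaces in which this method produces a solvable problem.

From now on, $X$ is a separable infinite-dimensional real Banach space with dual $X^*$ and normalized duality mapping $J$. We write $V(x,t)$ for the open ball with center $x$ and radius $t$, and $\rightharpoonup$ for weak convergence. Sets denoted by $C$ are nonempty, closed and convex. Let $U\subset X$ be nonempty, open and convex, and let $f:U\to\mathbb R$ be convex, continuous and Gâteaux differentiable. Then $f$ is locally Lipschitz and $\nabla f$ is norm-to-weak\* continuous [7]. We use the following terminology.

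(a) $T:C\to X$ is *$k$-Lipschitz* if $\|Tx-Ty\|\le k\|x-y\|$ for all $x,y\in C$, and *nonexpansive* if this holds with $k=1$.

(b) $A:C\to X$ is *relaxed $(\eta,\rho)$-cocoercive*, where $\eta,\rho>0$, if for all $x,y\in C$ some $j\in J(x-y)$ satisfies
$$\langle j,Ax-Ay\rangle\ge-\eta\|Ax-Ay\|^2+\rho\|x-y\|^2.$$

(c) The *Bregman distance* of $f$ is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.

(d) $f$ is *admissible* if, in addition, it is totally convex [4], that is,
$$\inf\{D_f(y,x):y\in U,\ \|y-x\|=t\}>0,\quad\forall x\in U,\ t>0.$$
This property is unaffected by passing to an equivalent norm.

(e) An *$\ell_p$-sum* is a space $(\sum_n F_n)_{\ell_p}$ in which every $F_n$ is finite-dimensional.

For admissible $f$, $C\subset U$ and $x\in U$, the function $D_f(\cdot,x)$ has at most one minimizer on $C$. This minimizer is the *Bregman projection* $\Pi^f_Cx$. It exists when $X$ is reflexive and $C$ is bounded.

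Given $T:C\to U$, our problem is to find $u\in C$ with

$$\langle\nabla f(u)-\nabla f(Tu),v-u\rangle\ge0,\quad\forall v\in C. \tag{1.2}$$

By convexity, (1.2) is equivalent to $u=\Pi_C^fTu$, and to

$$f(v)-f(u)\ge\langle\nabla f(Tu),v-u\rangle,\quad\forall v\in C. \tag{1.3}$$

Two special cases are of particular interest. If $X$ is smooth and uniformly convex, then $f=\frac12\|\cdot\|^2$ is admissible [8], $\Pi_C^f$ is Alber's projection, and (1.2) reads

$$\langle Ju-JTu,v-u\rangle\ge0,\quad\forall v\in C. \tag{1.4}$$

If, moreover, $X$ is a Hilbert space and $T=\tau B-\lambda A$, then $\Pi^f_C$ is the metric projection $P_C$, and we obtain the inequality of [1]:

$$\langle u-\tau Bu+\lambda Au,v-u\rangle\ge0,\quad\forall v\in C. \tag{1.5}$$

Write $\xi(\lambda,\eta,\rho,\mu)=(1-2\lambda\rho+\lambda^2\mu^2+2\lambda\eta\mu^2)^{1/2}$. The main result of [1] contains the following.

**Theorem YL.** *Let $C$ lie in a Hilbert space. For $1\le m\le r$, let $A_m$ be relaxed $(\eta_m,\rho_m)$-cocoercive and $\mu_m$-Lipschitz, and let $B_m$ be relaxed $(\hat\eta_m,\hat\rho_m)$-cocoercive and $\hat\mu_m$-Lipschitz. Put $T_m=\tau_mB_m-\lambda_mA_m$, where $\lambda_m,\tau_m>0$ and*

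$$\xi(\lambda_m,\eta_m,\rho_m,\mu_m)+\xi(\tau_m,\hat\eta_m,\hat\rho_m,\hat\mu_m)\le1. \tag{1.6}$$

*Take control sequences in $(0,1)$ with $\alpha_n+\beta_n+\gamma_n=\sum_m\delta_{(m,n)}=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\lim_n\delta_{(m,n)}\in(0,1)$. If the $r$ inequalities (1.5) have a common solution and $u,x_1\in C$, then*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{m=1}^r\delta_{(m,n)}P_CT_mx_n \tag{1.7}$$

*converges strongly to a common solution.*

The role of (1.6) is to make $T_m$ nonexpansive. In the other direction, every $k$-Lipschitz mapping $T$ with $k$ small meets these hypotheses, in any Banach space. To see this, take $\lambda=\tau=1$, $B=I$ and $A=I-T$. Then $B$ is relaxed $(1,2)$-cocoercive and $1$-Lipschitz, while $A$ is relaxed $(k,1-k)$-cocoercive and $(1+k)$-Lipschitz. The left side of (1.6) is $O(\sqrt k)$. Any Banach space version of the theory must therefore deal with contractions of small constant, even if (1.6) is strengthened.

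The existence of a point with $u=P_CTu$ is the subject of Fan's best approximation theorem [9], which requires $C$ to be compact. In Hilbert spaces, Singh and Watson [10] removed compactness; see also [11].

**Theorem SW.** *If $C$ is a bounded closed convex subset of a Hilbert space $H$ and $T:C\to H$ is nonexpansive, then $P_CT$ has a fixed point.*

The Banach space results known to us, for metric or generalized projections, use compactness assumptions or special sets such as balls; see, for example, [9,12,13].

We test each choice of $f$ against a weak local form of Theorem SW. Say that (1.2) is **solvable near $x_0\in U$** if there are $k>0$ and a ball $V=V(x_0,t)\subset U$ such that (1.2) has a solution for every $C\subset V$ and every $k$-Lipschitz $T:C\to V$.

Theorem 2.1 shows that this property forces $f$ to grow like a power $t^p$ along all weakly null sequences, although no homogeneity or uniform smoothness of $f$ is assumed. Theorem 2.3 concludes that a suitable $f$ exists exactly when $X$ embeds in an $\ell_p$-sum with $1<p<\infty$. In those spaces the Bregman form of Theorem SW holds in full after a renorming. Theorem 2.6 shows that convergence of the iteration (1.7) is more restrictive still.

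Our proofs adapt several ideas from Banach space theory. The two comparisons in Steps 3 and 4 below are isomorphic versions, for convex functions, of Kalton's properties (M) and (L) [14]. The exponent $p$ comes from a multiplicativity argument of the kind used by Zippin [15]. For norms, the link between matching asymptotic power estimates and $\ell_p$-sums appears in [16]. The existence proofs follow Brezis's method for pseudomonotone operators [17] and use property $(m_p)$ of Kalton and Werner [18]. The main new point is that solvability alone yields the power estimates.

Five lemmas will be used. A *normalized weakly null tree* is a family of unit vectors $(y_F)$, indexed by the nonempty finite sets $F\subset\mathbb N$, such that $y_{F\cup\{n\}}\rightharpoonup0$ as $n\to\infty$ for each finite $F$, including $F=\emptyset$. Its *branches* are the sequences $(y_{\{n_1,\dots,n_j\}})_j$ with $n_1<n_2<\cdots$.

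**Lemma 1.1** (Odell and Schlumprecht [19, Theorem 4.1]). *Let $X$ be separable and reflexive, and let $1<p<\infty$. Suppose that every normalized weakly null tree has a branch equivalent to the unit vector basis of $\ell_p$, with a constant independent of the tree. Then a finite-codimensional subspace of $X$, and hence $X$ itself, embeds isomorphically in an $\ell_p$-sum.*

**Lemma 1.2** (Lin and Sternfeld [20]). *Every noncompact bounded closed convex subset of a Banach space has a Lipschitz self-mapping $H$ with $\inf_b\|Hb-b\|>0$.*

**Lemma 1.3.** *Let $\Delta=\{b\in c_0:b_i\ge0,\ \sum_ib_i\le1\}$. There are $L\ge1$, $\delta\in(0,1)$ and $G:\Delta\to\Delta$ such that, for all $b,b'\in\Delta$,*

$$\|Gb-Gb'\|_1\le L\|b-b'\|_\infty,\qquad \max_i\,\big((Gb)_i-b_i\big)\ge2\delta .$$

**Proof.** By Lemma 1.2, there are $d>0$ and a mapping $H:\Delta\to\Delta$, Lipschitz for $\|\cdot\|_\infty$, with $\|Hb-b\|_\infty\ge2d$. Write $\bar b=(b_2,b_3,\dots)$ and set

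$$(Gb)_{i+1}=((H\bar b)_i-d)^+\quad(i\ge1),\qquad (Gb)_1=1-\sum_{i\ge2}(Gb)_i .$$

At most $1/d$ of the coordinates $(Gb)_{i+1}$ are nonzero, which gives the Lipschitz estimate. Also $\|Gb-b\|_\infty\ge d$. The coordinates of $Gb-b$ have nonnegative sum, so the positive ones add up to at least $d$. There are at most $1+1/d$ of them, and we may take $2\delta=d/(1+1/d)$. ∎

The next lemma adapts the unconditionality argument for spreading models; compare [21] and [22, Lemma 3.4].

**Lemma 1.4.** *Let $g:X\to\mathbb R$ be convex and Lipschitz, let $u_n\rightharpoonup0$ and $v_n\rightharpoonup0$, and let $N,S,\varepsilon>0$. There is an infinite set $M\subset\mathbb N$ such that*

$$g\Big(\sum_{j\in F}\theta_js_ju_j\Big)\le g\Big(\sum_{j\in M}s_ju_j+\sum_{j\in M\setminus F}t_jv_j\Big)+\varepsilon$$

*whenever $F\subset M$, $|F|\le N$, $\theta_j\in[0,1]$ and $\sum|s_j|+\sum|t_j|\le S$.*

**Proof.** By convexity it suffices to treat $\theta_j\in\{0,1\}$. After shrinking $F$, we may take all $\theta_j=1$.

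Fix $\varepsilon'>0$, an integer $0\le l\le N$, a vector $\sigma\in\mathbb R^l$ and a position $i\in\{1,\dots,l+1\}$. For $F=\{n_1<\dots<n_l\}$, choose a subgradient $g_F$ of $g$ at $\sum_j\sigma_ju_{n_j}$. These functionals are uniformly bounded. Call a set of $l+1$ integers *bad* if

$$|\langle g_F,u_j\rangle|+|\langle g_F,v_j\rangle|>\varepsilon',$$

where $j$ is its $i$th element and $F$ consists of the others.

Suppose that all $(l+1)$-element subsets of an infinite set $\{m_1<m_2<\cdots\}$ were bad. For $n\ge i$, put

$$F_n=\{m_1,\dots,m_{i-1}\}\cup\{m_{n+1},\dots,m_{n+l-i+1}\}.$$

A weak\* cluster point $g^*$ of $(g_{F_n})$ would satisfy $|\langle g^*,u_{m_j}\rangle|+|\langle g^*,v_{m_j}\rangle|\ge\varepsilon'$ for all $j\ge i$, which is impossible. By Ramsey's theorem, every infinite set therefore contains an infinite subset with no bad subsets.

Apply this successively to all $l$ and $i$, and to all $\sigma$ in a finite $\varepsilon'$-net of the ball of radius $S$ in $\ell_1^l$. Let $M$ be the resulting set. Given $F$ and the coefficients, approximate $(s_j)_{j\in F}$ by a point of the net and use the subgradient inequality there. The assertion follows with error at most $(S+2\operatorname{Lip}(g)\sup_n\|u_n\|)\varepsilon'$, which is less than $\varepsilon$ for small $\varepsilon'$. ∎

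**Lemma 1.5.** *Let $X$ be reflexive, $C$ bounded, and $\Phi:C\to X^*$ bounded and norm-to-weak continuous. There are $u_n,u\in C$ with $u_n\rightharpoonup u$ and*

$$\liminf_{n\to\infty}\langle\Phi u_n,v-u_n\rangle\ge0,\quad\forall v\in C.$$

**Proof.** Let $C_n$ be the convex hull of the first $n$ terms of a dense sequence in $C$. The Hartman–Stampacchia theorem [23] gives $u_n\in C_n$ with $\langle\Phi u_n,v-u_n\rangle\ge0$ for all $v\in C_n$. Pass to a weakly convergent subsequence, and use the boundedness of $\Phi$ and the density of $\bigcup_nC_n$. ∎

## 2. Main results

**Theorem 2.1.** *Let $X$ be a separable infinite-dimensional Banach space, $f:U\to\mathbb R$ an admissible function and $x_0\in U$. The following are equivalent.*

(i) *The inequality (1.2) is solvable near $x_0$.*

(ii) *$X$ is reflexive, and there are $p\in(1,\infty)$, $K\ge1$ and $t_0>0$ such that $V(x_0,2t_0)\subset U$ and*

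$$K^{-1}t^p\le\liminf_{n\to\infty}\big(f(x+h_n)-f(x)\big)\le\limsup_{n\to\infty}\big(f(x+h_n)-f(x)\big)\le Kt^p \tag{2.1}$$

*whenever $x\in V(x_0,t_0)$, $h_n\rightharpoonup0$ and $\|h_n\|\to t<t_0$.*

*When these conditions hold, $X$ is isomorphic to a subspace of an $\ell_p$-sum, with $p$ as in (ii).*

**Proof.** We begin with (ii) ⇒ (i). Decrease $t_0$ so that $f$ is Lipschitz on $V(x_0,2t_0)$. Put $V=V(x_0,t_0/8)$ and choose $k\in(0,1)$ with $3^pK^2k^{p-1}<1$. Let $C\subset V$, and let $T:C\to V$ be $k$-Lipschitz.

Apply Lemma 1.5 to $\Phi=\nabla f-\nabla f\circ T$, and write $z_n=u_n-u$. Along a subsequence, $\|z_n\|\to t\le t_0/4$ and $Tu_n\rightharpoonup y$. Since $\|y-Tu\|\le kt$, we may also assume that $\|Tu_n-y+kz_n\|$ has a limit, which is at most $3kt$. Convexity, (2.1) and the inequality $\liminf f(Tu_n)\ge f(y)$ give

$$\liminf\langle\nabla f(u_n),z_n\rangle\ge\liminf\big(f(u_n)-f(u)\big)\ge K^{-1}t^p,$$

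$$\limsup\langle\nabla f(Tu_n),z_n\rangle\le k^{-1}\limsup\big(f(Tu_n+kz_n)-f(Tu_n)\big)\le 3^pKk^{p-1}t^p.$$

Lemma 1.5 with $v=u$ says that $\limsup\langle\Phi u_n,z_n\rangle\le0$. By the choice of $k$, it follows that $t=0$. Thus $u_n\to u$ in norm, and $u$ solves (1.2).

Now assume (i), with $k\le1$. We prove (ii) and the embedding in seven steps.

**Step 1. Reflexivity and normalization.** Shrink the ball in (i) to $V=V(x_0,5R_0)$, with $f$ Lipschitz on $V$. Let $W$ be the closed ball with center $x_0$ and radius $2R_0$. Put

$$\nu_0=\inf_{\|y-x_0\|=R_0}D_f(y,x_0)>0,\qquad K_0=\{y\in W:D_f(y,x_0)\le\nu_0/2\}.$$

The set $K_0$ is closed and convex, has nonempty interior, and lies in $V(x_0,R_0)$.

For $0\ne x^*\in X^*$, let $C=\{y\in W:\langle x^*,y\rangle\ge\sup_{K_0}x^*\}$. This set is nonempty and at distance zero from $K_0$, so $\inf_CD_f(\cdot,x_0)\le\nu_0/2$. A solution of (1.2) for $T\equiv x_0$ attains this infimum, and hence belongs to $C\cap K_0$. Every functional therefore attains its supremum on $K_0$. By James's theorem [24], $K_0$ is weakly compact, so $X$ is reflexive.

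In particular, $X^*$ is separable. By Asplund's theorem [7], $f$ is Fréchet differentiable at some $\bar x\in V(x_0,R_0/2)$. Problem (1.2) is unchanged by translations, dilations and the addition of affine functions to $f$. We may thus replace $f$ by $h\mapsto D_f(\bar x+R_0h,\bar x)$ on the ball $\|h\|\le4$. If $\Lambda$ is a Lipschitz constant of this function, extend it to $X$ by the formula $\inf_{\|h'\|\le4}(f(h')+\Lambda\|h-h'\|)$. The new function, still denoted by $f$, has these properties:

- $f:X\to[0,\infty)$ is convex and $\Lambda$-Lipschitz, and $f(0)=0$.
- $m(t):=\inf_{\|h\|\ge t}f(h)>0$ for $t>0$.
- $\omega(t):=\sup_{\|h\|\le t}f(h)=o(t)$ as $t\to0$.
- (1.3) has a solution whenever $T$ is $k$-Lipschitz and $C$ and $T(C)$ lie in the closed ball of radius $3$ about $0$.

It suffices to prove (2.1) for this function, for $\|x\|\le1$ and small $t$. Put $\nu=m(1)$, so that

$$f(h)<\nu\ \Longrightarrow\ \|h\|<1. \tag{2.2}$$

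Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Bold letters will denote weakly null sequences. For $\mathbf u=(u_n)$, set

$$|\mathbf u|=\lim_{\mathcal U}\|u_n\|,\qquad E_x(\mathbf u)=\lim_{\mathcal U}f(x+u_n)-f(x),\qquad E=E_0 .$$

Each $E_x$ is convex, and $0\le E_x(\mathbf u)\le\Lambda|\mathbf u|$. The lower bound holds because $f$ is weakly lower semicontinuous. Moreover, $E(\mathbf u)\ge m(t)$ if $|\mathbf u|>t$.

**Step 2. The basic inequality.** Take $L,\delta,G$ from Lemma 1.3 and put $\theta=\delta k/(64(L+1))$. Let $\|x\|,\|y\|\le1$, let $|\mathbf u|,|\mathbf v|<1$, and write $\zeta=\big||\mathbf u|-|\mathbf v|\big|$. We claim that

$$E_x(\delta R\,\mathbf u)\le\frac R2\big(E_y(2\mathbf u)+E_y(2\mathbf v)\big)\quad\text{whenever }R>0\text{ and }R|\mathbf u|\le\theta\zeta. \tag{2.3}$$

We may assume that $|\mathbf u|>0$, and then $0<\zeta\le1$. Define $\kappa$ by $\kappa(1+16L/\zeta)=k/2$, so that $0<\kappa\le1/4$. Put $\Gamma=\frac12(E_y(2\mathbf u)+E_y(2\mathbf v))$, and let $\varepsilon>0$.

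After passing to a subsequence, and keeping the values of the ultrafilter limits already defined, we have for all indices $n,n'$:

$$\|u_n\|\le\min\{1,2|\mathbf u|\},\qquad \|v_n\|\le1,\qquad\|u_n+v_{n'}\|\ge\zeta/2,$$

$$f(x+\delta Ru_n)-f(x)\ge E_x(\delta R\,\mathbf u)-\varepsilon,$$

$$f(y+u_n+v_{n'})-f(y)\le\Gamma+\varepsilon,\qquad|\langle\nabla f(y),u_n+v_{n'}\rangle|\le\varepsilon .$$

The estimate involving $\Gamma$ uses the convexity of $f$.

Apply Lemma 1.4 to $g=f(x+\cdot)$, with $N=1/\delta$ and $S=R+1$, and obtain $M=\{m_1<m_2<\cdots\}$. Rename $u_{m_{2i}}$ as $u_i$ and $v_{m_{2i+1}}$ as $v_i$, and put $z_i=u_i+v_i$. The sequence $(z_i)$ is weakly null, and $\zeta/2\le\|z_i\|\le2$. By the Bessaga–Pełczyński selection principle [25], we may pass to a subsequence of the pairs $(u_i,v_i)$ for which $(z_i)$ is basic with constant at most $2$. Writing $Z(b)=\sum_ib_iz_i$ for $b\in\ell_1$, we then have

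$$\|b\|_\infty\le(8/\zeta)\|Z(b)\|. \tag{2.4}$$

The set $C=y+Z(\Delta)$ is convex and lies in the closed ball of radius $3$. It is closed because $(z_i)$ is basic. By convexity,

$$f(y)-\varepsilon\le f(v)\le f(y)+\Gamma+\varepsilon,\quad\forall v\in C. \tag{2.5}$$

For $b\in\Delta$, define

$$c=Gb-b,\qquad a_i=(c_i-\delta)^+,\qquad w=\sum_ia_iu_i .$$

The vector $a$ has at most $1/\delta$ nonzero coordinates, $\sum_ia_i\le1$ and $\max_ia_i\ge\delta$. The mapping $b\mapsto a$ is Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$ with constant $2(L+1)/\delta$. Define $T$ on $C$ by

$$T(y+Z(b))=x+Rw+\kappa Z(c).$$

Its values have norm at most $1+2\theta\zeta+4\kappa\le3$. By (2.4), its Lipschitz constant is at most

$$2R|\mathbf u|\cdot\frac{2(L+1)}{\delta}\cdot\frac8\zeta+\kappa\Big(\frac{16L}{\zeta}+1\Big)\le\frac k2+\frac k2=k .$$

Hence (1.3) has a solution $u=y+Z(b)$. Let $c$, $a$ and $w$ correspond to this $b$. Then

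$$Tu-x=\sum_i(Ra_i+\kappa c_i)u_i+\sum_i\kappa c_iv_i .$$

The absolute values of these coefficients add up to at most $R+1$. On the support of $a$, we have $0<(R+\kappa)a_i\le Ra_i+\kappa c_i$. The vectors $u_i$ and $v_i$ come from disjoint sets of indices in $M$. Lemma 1.4 therefore gives

$$f(Tu)\ge f(x+(R+\kappa)w)-\varepsilon .$$

Applied to $Rw$ and an index $i$ with $a_i\ge\delta$, it also gives

$$f(x+Rw)\ge f(x+\delta Ru_i)-\varepsilon .$$

Now test (1.3) with $v=y+Z(Gb)$, for which $v-u=Z(c)$. By (2.5) and convexity,

$$\begin{aligned}
\Gamma+2\varepsilon\ \ge\ \langle\nabla f(Tu),Z(c)\rangle
&\ge\frac{f(Tu)-f(x+Rw)}{\kappa}\\
&\ge\frac{f(x+(R+\kappa)w)-f(x+Rw)}{\kappa}-\frac\varepsilon\kappa\\
&\ge\frac{f(x+Rw)-f(x)}{R}-\frac\varepsilon\kappa\\
&\ge\frac{E_x(\delta R\,\mathbf u)-2\varepsilon}{R}-\frac\varepsilon\kappa .
\end{aligned}$$

Since $\kappa$ does not depend on $\varepsilon$, letting $\varepsilon\to0$ proves (2.3).

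**Step 3. Comparison of base points.** Put $a_0=\delta\theta/2$. Applying (2.3) to the sequences $\mathbf u/2$ and $\mathbf 0$, with $R=\theta$, we find

$$E_x(a_0\mathbf u)\le E_y(\mathbf u)\quad\text{for }\|x\|,\|y\|\le1,\ |\mathbf u|\le1. \tag{2.6}$$

Let $t_1=\min\{1,\nu/(4\Lambda)\}$. We deduce that there is $s_0\in(0,1)$ with

$$E(s_0\mathbf u)\le\frac{\delta s_0}{2}E(\mathbf u)\quad\text{for all }|\mathbf u|\le t_1. \tag{2.7}$$

We may assume that $|\mathbf u|>0$, so that $0<E(\mathbf u)\le\nu/4$. Choose an integer $N$ with $\nu/4\le NE(\mathbf u)\le\nu/2$. Let $\sigma\in(0,1)$ and $0<\varepsilon<\nu/(2N)$. Starting from $g_0=0$, choose $g_j=g_{j-1}+a_0u_{n_j}$ for $1\le j\le N$ so that

$$f(g_j)\le f(g_{j-1})+E(\mathbf u)+\varepsilon,\qquad f(\sigma g_j)\ge f(\sigma g_{j-1})+E(\sigma a_0^2\mathbf u)-\varepsilon .$$

This is possible by (2.6): the first inequalities keep $f(g_j)<\nu$, and so $\|g_j\|<1$ by (2.2). Summing the second inequalities and letting $\varepsilon\to0$, we obtain

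$$E(\sigma a_0^2\mathbf u)\le\frac{\omega(\sigma)}N\le\frac{4\omega(\sigma)}\nu E(\mathbf u).$$

Since $\omega(\sigma)=o(\sigma)$, (2.7) holds with $s_0=\sigma a_0^2$ for a small $\sigma$ independent of $\mathbf u$.

**Step 4. Comparison of sequences.** Put $M_0=1+2/(\delta\theta)$, and suppose that $M_0|\mathbf w|\le|\mathbf v|\le t_1$. Then (2.3) applies to the sequences $s_0\mathbf w/2$ and $\mathbf v/2$, with $x=y=0$ and $R=2/(\delta s_0)$. Together with (2.7), it gives

$$E(\mathbf w)\le\frac{E(s_0\mathbf w)+E(\mathbf v)}{\delta s_0}\le\frac12E(\mathbf w)+\frac{E(\mathbf v)}{\delta s_0}.$$

By convexity, $E(\frac12\delta s_0\mathbf w)\le E(\mathbf v)$. With $M_1=2M_0/(\delta s_0)$, this shows that

$$E(\mathbf w)\le E(\mathbf v)\quad\text{whenever }M_1|\mathbf w|\le|\mathbf v|\le t_1. \tag{2.8}$$

As $X$ is reflexive and infinite-dimensional, it contains a normalized weakly null sequence $\mathbf e=(e_n)$. Put $\varphi(t)=E(t\mathbf e)$ for $t\ge0$. This function is convex, vanishes at $0$, and satisfies $m(t)\le\varphi(t)\le\omega(t)$ for $t>0$. It is therefore an increasing homeomorphism of $[0,\infty)$, and $\varphi(t)=o(t)$ as $t\to0$.

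Set $Q=M_1/a_0$ and $t_2=t_1/Q$. Combining (2.6) and (2.8), we get

$$\varphi(|\mathbf u|/Q)\le E_x(\mathbf u)\le\varphi(Q|\mathbf u|)\quad\text{for }\|x\|\le1,\ |\mathbf u|\le t_2. \tag{2.9}$$

**Step 5. Estimates for sums.** Suppose that vectors $y_1,y_2,\dots$ are to be picked in turn, each from a normalized weakly null sequence that may depend on the earlier picks. Let $0<\varepsilon<\nu/2$. We show that the picks can be made so that, for all finitely supported $(s_j)$ with $|s_j|\le t_2$,

$$f\Big(\sum s_jy_j\Big)\ge\min\Big\{\nu,\sum\varphi(|s_j|/Q)\Big\}-\varepsilon, \tag{2.10}$$

$$f\Big(\sum s_jy_j\Big)\le\sum\varphi(Q|s_j|)+\varepsilon\quad\text{if }\sum\varphi(Q|s_j|)\le\nu/2. \tag{2.11}$$

Let $\mathbf h=(h_n)$ be the sequence offered at stage $j$. The functions $(x,s)\mapsto f(x+sh_n)-f(x)$ are equi-Lipschitz, so they converge along $\mathcal U$ uniformly on compact sets. We can thus pick $y_j=h_n$, with $n$ as large as we wish, such that

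$$|f(x+sy_j)-f(x)-E_x(s\mathbf h)|\le2^{-j}\varepsilon$$

for all $|s|\le t_2$ and all $x=\sum_{i<j}s_iy_i$ with $|s_i|\le t_2$.

Under the assumption in (2.11), induction using (2.2) and (2.9) keeps every partial sum in the unit ball, and (2.11) follows. If all partial sums lie in the unit ball, then (2.10) follows from (2.9). Otherwise $f\ge\nu$ at some partial sum, and (2.10) follows from $E_x\ge0$.

**Step 6. The exponent.** Fix an integer $N\ge1$. For each $l\ge1$, apply Step 5 with $\varepsilon=\nu/(3l)$, picking $y_1,\dots,y_N$ among the $e_n$ with $n\ge l$. Put $g_l=y_1+\dots+y_N$. Then $\mathbf g=(g_l)$ is weakly null. Write $d_N=|\mathbf g|$.

Let $\chi=\varphi^{-1}$. Choose $\iota_0>0$, independent of $N$, with $\iota_0<\min\{\nu/2,m(t_2)\}$ and $Q\chi(\iota_0)\le t_2$. We claim that

$$Q^{-2}d_N\le\frac{\chi(N\iota)}{\chi(\iota)}\le Q^2d_N\quad\text{for }0<N\iota\le\iota_0. \tag{2.12}$$

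For the left inequality, take $s=\chi(\iota)/Q$. By (2.11), $E(s\mathbf g)\le N\iota<m(t_2)$, so $sd_N\le t_2$. Now (2.9) gives $\varphi(sd_N/Q)\le N\iota$, as required.

For the right inequality, take $s=Q\chi(\iota)\le t_2$. By (2.10), $E(s\mathbf g)\ge N\iota$. If $sd_N\le t_2$, then (2.9) gives $\chi(N\iota)\le Qsd_N$. If $sd_N>t_2$, the same bound holds because $\chi(N\iota)\le t_2$. This proves (2.12).

Put $q_j=\log\big(\chi(\iota_0)/\chi(2^{-j}\iota_0)\big)$. By (2.12), both $q_j$ and $q_{i+j}-q_i$ are within $2\log Q$ of $\log d_{2^j}$. Hence

$$|q_{i+j}-q_i-q_j|\le4\log Q .$$

The sequence $q_j+4\log Q$ is subadditive and $q_j-4\log Q$ is superadditive. Fekete's lemma gives a number $\gamma$ with $|q_j-\gamma j|\le4\log Q$ for all $j$. Since $q_j\to\infty$, we have $\gamma>0$.

Set $p=(\log2)/\gamma$. By monotonicity, $\chi(\iota)$ is comparable to $\iota^{1/p}$ near $0$. Thus $\varphi(t)$ is comparable to $t^p$ near $0$, and $p>1$ because $\varphi(t)=o(t)$. Applying (2.9) to subsequences that realize the lower and upper limits, we obtain (2.1). This proves (ii).

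**Step 7. The embedding.** Choose $c_1,c_2>0$ and $s_*\in(0,t_2]$ such that $c_2s_*^p\le\nu/2$ and

$$c_1s^p\le\varphi(s/Q)\le\varphi(Qs)\le c_2s^p\quad\text{for }0\le s\le s_* .$$

Given a normalized weakly null tree, choose a branch $(y_j)$ by Step 5, with $\varepsilon=c_1s_*^p/2$. If $\sum|s_j|^p=s_*^p$, then (2.10) and (2.11) give $\varepsilon\le f(\sum s_jy_j)<\nu$. Consequently,

$$\varepsilon/\Lambda\le\Big\|\sum s_jy_j\Big\|\le1 .$$

By homogeneity, the branch is equivalent to the unit vector basis of $\ell_p$, with a constant independent of the tree. Lemma 1.1 embeds $X$ in an $\ell_p$-sum. Since (2.1) can hold for only one exponent, the theorem is proved. ∎

In subspaces of $\ell_p$-sums with smooth, strictly convex summands, the Lipschitz constant can be as large as $1$.

**Theorem 2.2.** *Let $1<p<\infty$, and let $X$ be a closed subspace of $(\sum_nF_n)_{\ell_p}$, where each $F_n$ is finite-dimensional, smooth and strictly convex. Then $f=\frac1p\|\cdot\|^p$ is admissible on $X$, and (1.2) has a solution for every bounded closed convex $C\subset X$ and every nonexpansive $T:C\to X$.*

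**Proof.** The space $X$ is reflexive, smooth and strictly convex. A weakly null sequence tends to zero in norm in each $F_n$. Approximating $x$ by a finitely supported vector of the sum, we obtain

$$f(x+h_n)-f(x)-f(h_n)\to0\quad\text{whenever }h_n\rightharpoonup0. \tag{2.13}$$

Suppose that $(y_n)$ is bounded and $D_f(y_n,x)\to0$. Along a subsequence $y_n\rightharpoonup y$, and (2.13) gives $D_f(y_n,x)=D_f(y,x)+f(y_n-y)+o(1)$. Thus $y=x$ by strict convexity, and the subsequence converges to $x$ in norm. Hence $f$ is admissible.

Next, let $w_n\rightharpoonup0$ and $z_n\rightharpoonup0$, with $\|w_n\|\to s$ and $\|z_n\|\to t$. For $y,v\in X$ and $\varepsilon>0$, convexity and (2.13) give

$$\varepsilon\limsup\langle\nabla f(y+w_n),v+z_n\rangle\le f(y+\varepsilon v)-f(y)+\frac{(s+\varepsilon t)^p-s^p}{p}.$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get

$$\limsup\langle\nabla f(y+w_n),v+z_n\rangle\le\langle\nabla f(y),v\rangle+s^{p-1}t. \tag{2.14}$$

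Taking $z_n=0$ and both signs of $v$ shows that $\nabla f$ is weakly sequentially continuous.

Apply Lemma 1.5 to $\Phi=\nabla f-\nabla f\circ T$. Along a subsequence, write $u_n=u+z_n$ and $Tu_n=y+w_n$, with $z_n,w_n,s,t$ as above. Since $\|Tu_n-Tu\|\le\|z_n\|$, (2.13) yields

$$\|y-Tu\|^p+s^p\le t^p. \tag{2.15}$$

Furthermore, $\langle\nabla f(u_n),z_n\rangle=\|u_n\|^p-\langle\nabla f(u_n),u\rangle\to t^p$. Lemma 1.5 and (2.14) now show that

$$0\le\langle\nabla f(u)-\nabla f(y),v-u\rangle-t^p+s^{p-1}t,\quad\forall v\in C. \tag{2.16}$$

Taking $v=u$ and using $s\le t$, we find that $s=t$. Then $y=Tu$ by (2.15), and (2.16) becomes (1.2). ∎

The two theorems together give the classification.

**Theorem 2.3.** *For a separable infinite-dimensional Banach space $X$, the following are equivalent.*

(a) *For some admissible function $f$, the inequality (1.2) is solvable near some point.*

(b) *There are $p\in(1,\infty)$ and an equivalent norm $\|\cdot\|_0$ such that $f=\frac1p\|\cdot\|_0^p$ is admissible and (1.2) has a solution for every bounded closed convex $C$ and every $\|\cdot\|_0$-nonexpansive $T:C\to X$.*

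(c) *For some $p\in(1,\infty)$, $X$ is isomorphic to a subspace of an $\ell_p$-sum of finite-dimensional spaces.*

**Proof.** Theorem 2.1 gives (a) ⇒ (c). Every finite-dimensional norm is within a factor $2$ of a smooth, strictly convex norm. Renorming each summand in this way and applying Theorem 2.2 gives (c) ⇒ (b). Finally, (b) ⇒ (a) because a mapping with small enough Lipschitz constant for the original norm is $\|\cdot\|_0$-nonexpansive. ∎

The choice $f=\frac12\|\cdot\|^2$ gives a criterion for Alber's generalized projection in a prescribed norm.

**Corollary 2.4.** *Let $X$ be separable, infinite-dimensional, smooth and uniformly convex. The following are equivalent.*

(a) *There is $k>0$ such that (1.4) has a solution for every bounded closed convex $C$ and every $k$-Lipschitz $T:C\to X$.*

(b) *There is $K\ge1$ such that, whenever $x\in X$, $h_n\rightharpoonup0$ and $\|h_n\|\to t$,*
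$$\|x\|^2+K^{-1}t^2\le\liminf\|x+h_n\|^2\le\limsup\|x+h_n\|^2\le\|x\|^2+Kt^2 .$$

*In that case $X$ embeds isomorphically in an $\ell_2$-sum.*

**Proof.** Replacing $C$ and $T$ by $\varepsilon C$ and $u\mapsto\varepsilon T(u/\varepsilon)$ shows that (a) is equivalent to solvability near $0$. In (2.1), the choice $x=0$ forces $p=2$, and homogeneity removes the restrictions on $x$ and $t$. The result now follows from Theorem 2.1. ∎

For example, (a) fails in $\ell_q$, $1<q<\infty$, $q\ne2$, under every equivalent smooth and uniformly convex norm. By contrast, Theorem 2.2 solves (1.4) for all nonexpansive mappings on bounded closed convex subsets of $(\sum_n\ell_4^n)_{\ell_2}$, a space not isomorphic to a Hilbert space.

In $\ell_q$ the failure is repaired by taking $f=\frac1q\|\cdot\|^q$. In $L_q$ no admissible function repairs it.

**Corollary 2.5.** *Let $1<q<\infty$, $q\ne2$, and let $X$ be a separable Banach space containing isomorphic copies of $\ell_2$ and $\ell_q$, such as $L_q[0,1]$. For every admissible $f:U\to\mathbb R$, every open ball $V\subset U$ and every $k>0$, there are a closed convex set $C\subset V$ and a $k$-Lipschitz mapping $T:C\to V$ for which (1.2) has no solution.*

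**Proof.** In an $\ell_p$-sum, a gliding hump argument shows that every normalized weakly null sequence has a subsequence equivalent to the unit vector basis of $\ell_p$. Such a space cannot contain both $\ell_2$ and $\ell_q$, so Theorem 2.3 applies. ∎

We return to the feasibility problem (1.1). The last theorem reduces to two classical results. It shows that the iteration of Theorem YL requires more of the space than solvability does.

**Theorem 2.6.** *Let $X$ be a separable reflexive Banach space. The following are equivalent.*

(a) *There are an admissible $f:U\to\mathbb R$, an open ball $V\subset U$ and $k>0$ with the following property. Whenever $C\subset V$ and the $k$-Lipschitz mappings $T_1,\dots,T_r:C\to V$ have a common solution of (1.2), the iteration (1.7), with $\Pi_C^f$ in place of $P_C$, converges strongly to a common solution for all $u,x_1\in C$ and all control sequences as in Theorem YL.*

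(b) *$X$ is isomorphic to a Hilbert space.*

**Proof.** Assume (b), pass to an equivalent Hilbert norm, and take $f=\frac12\|\cdot\|^2$. For small $k$, each $P_CT_m$ is $\frac12$-Lipschitz in that norm. A common solution $x^*$ then satisfies

$$\|x_{n+1}-x^*\|\le\alpha_n\|u-x^*\|+(1-\gamma_n/2)\|x_n-x^*\| .$$

Since $\alpha_n\to0$ and $\liminf\gamma_n>0$, we have $x_n\to x^*$.

Assume (a). We first show that $\Pi^f_C$ is $(1/k)$-Lipschitz on $V$ for every $C\subset V$. If not, there are $x,x'\in V$, with projections $y\ne y'$, and $t_*\in(0,1)$ such that $\|x-x'\|\le kt_*\|y-y'\|$. Put

$$x(s)=(1-s)x+sx',\qquad y(t)=(1-t)y+ty',$$

and replace $C$ by the segment $[y,y']$. The projection of $x(s)$ is $y(g(s))$, where $g(0)=0$ and $g(1)=1$. The function $g$ is continuous, because $g(s)$ is the unique minimizer on $[0,1]$ of a function that is jointly continuous in $(s,t)$. Choose $s_*$ with $g(s_*)=t_*$, and define

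$$T_1y(t)=x(\min\{t/t_*,1\}),\qquad T_2y(t)=x(\min\{t/t_*,s_*\}).$$

Both mappings are $k$-Lipschitz, and $y$ is a common solution. On the segment $[y(t_*),y']$, however, $\Pi_C^fT_1\equiv y'$ and $\Pi_C^fT_2\equiv y(t_*)$. This segment contains no common solution, and the iteration stays in it if $u$ and $x_1$ belong to it. This contradicts (a).

Now let $Y$ be a closed subspace of $X$. Let $x_0$ be the center of $V$, and let $C\subset V$ be the translate by $x_0$ of a small closed ball of $Y$ about $0$. The weak limit

$$h\longmapsto\lim_{\mathcal U}\,n\big(\Pi^f_C(x_0+h/n)-x_0\big)$$

along a free ultrafilter is a Lipschitz retraction of $X$ onto $Y$. By a theorem of Lindenstrauss [26], a reflexive subspace that is a Lipschitz retract is complemented. Thus every closed subspace of $X$ is complemented, and $X$ is isomorphic to a Hilbert space by the Lindenstrauss–Tzafriri theorem [27]. ∎

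**Remark 2.7.** For admissible Bregman projections on separable spaces, Theorems 2.3 and 2.6 answer the question in [1, Remark 2.5]. Existence of solutions extends exactly to the subspaces of $\ell_p$-sums, up to isomorphism. Among reflexive spaces, convergence of (1.7) extends only to those isomorphic to a Hilbert space. The nonexpansive mappings in Theorem 2.3(b) are those of the new norm. We have not characterized the individual norms for which (1.4) is solvable for every nonexpansive mapping, and we have not treated nonseparable spaces.
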